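# BFGS ON A SEMISMOOTH MOREAU–YOSIDA REGULARIZATION CAN BE AS SLOW AS THE PROXIMAL POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quasi-Newton methods for nonsmooth strongly convex problems are often applied to the Moreau–Yosida regularization, in the hope that a semismooth gradient will make them superlinearly convergent. We show that for BFGS it may bring no acceleration at all. For every sufficiently large condition number $\kappa$ we construct a piecewise quadratic problem in three variables, a starting point and a starting matrix such that every step removes at most a fraction $C/\kappa$ of the optimality gap. Yet every step is a unit step, is an exact line minimization, and achieves exactly its predicted reduction. The example therefore applies to trust region and line search implementations, monotone or not. For exact line searches whose reduction ratios are bounded below, the order $1/\kappa$ is sharp and three is the least possible dimension. In two variables, semismoothness gives such runs an asymptotic rate independent of $\kappa$, which is R-superlinear if the ratios tend to one.

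**AMS Subject Classification:** 90C53, 90C25, 49J52

**Key Words:** Moreau–Yosida regularization, BFGS method, semismoothness, nonmonotone trust region method, rate of convergence

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is strongly convex with modulus $b>0$ and need not be differentiable. For a fixed $\lambda>0$, its Moreau–Yosida regularization is

$$F(x)=\min_{p\in\mathbb R^n}\Big\{f(p)+\frac1{2\lambda}\|p-x\|^2\Big\}. \tag{2}$$

Let $p(x)$ be the minimizer in (2) and $x^*$ the solution of (1). Put

$$\mu=\frac b{1+b\lambda},\qquad L=\frac1\lambda,\qquad \kappa=\frac L\mu=1+\frac1{b\lambda}.$$

The following facts are standard [9, 21].

**Proposition 1.** *The function $F$ is strongly convex with modulus $\mu$ and is minimized at $x^*$. Its gradient $g(x)=(x-p(x))/\lambda$ satisfies*

$$\|g(x)-g(x')\|^2\le L\,(g(x)-g(x'))^T(x-x'),\qquad \|g(x)\|^2\ge2\mu\,(F(x)-F(x^*)).$$

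*We have $p=p(x)$ if and only if $(x-p)/\lambda\in\partial f(p)$. If $f$ is quadratic on each of finitely many polyhedra covering $\mathbb R^n$, then $g$ is piecewise linear, and hence semismooth.*

The proximal point method $x_{k+1}=p(x_k)$ contracts the distance to $x^*$ by the factor $1-1/\kappa$. The purpose of applying Newton-like methods to $F$ is to do better. Fukushima and Qi [8] obtained superlinear convergence from generalized Jacobians and semismoothness. Since these Jacobians are rarely available, quasi-Newton methods were developed in [1, 4, 16, 20], and trust region methods in [22, 27]. The superlinear results for quasi-Newton matrices need further differentiability at $x^*$ or a Dennis–Moré condition.

In particular, Zhao and Gu [27] propose a nonmonotone trust region method with the BFGS update or the modified update of [25]. Their superlinear convergence theorem assumes that $g$ is semismooth and that

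$$\|(B_k-V_k)s_k\|=o(\|s_k\|),\qquad V_k\in\partial g(x_k), \tag{3}$$

where $B_k$ is the model matrix, $s_k$ the step and $\partial g$ the generalized Jacobian. This leaves the main question open: what rate do the updates actually deliver when $g$ is only semismooth?

For smooth strongly convex functions, the linear convergence of BFGS goes back to Powell [18] and to Byrd and Nocedal [3]. Jin, Jiang and Mokhtari [10, 11] made the rates explicit. With a Wolfe search the factor is eventually $1-c/\kappa$, and convergence becomes superlinear if the Hessian is Lipschitz continuous.

The negative results that we know of concern other settings. The objectives are nonconvex in [5, 15] and nondifferentiable in [26, 28]. The lower bound in [6] uses quadratics whose dimension grows with the number of iterations. The example in [14] has Q-order one but still converges superlinearly.

We prove two results.

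* **Three or more variables (Theorem 11).** For all $b,\lambda$ with $b\lambda$ sufficiently small, there are a piecewise quadratic $f$, a point $x_0$ and a matrix $B_0$ for which BFGS satisfies
$$F(x_{k+1})-F(x^*)\ge(1-C/\kappa)\,(F(x_k)-F(x^*))\quad\text{for every }k,$$
with an absolute constant $C$. The matrices and their inverses stay bounded. The same run is produced by the method of [27], with exact evaluations and exact subproblem solutions, under either of its updates.

* **Two variables (Theorem 5).** Suppose that $g$ is directionally differentiable at $x^*$, the line searches are exact and the reduction ratios are bounded below. Then the asymptotic rate is bounded in terms of those ratios alone. It is R-superlinear if the ratios tend to one.

Thus in three variables BFGS can need order $\kappa\log(1/\epsilon)$ iterations to reduce the gap by a factor $\epsilon$, while an accelerated gradient method needs only order $\sqrt\kappa\log(1/\epsilon)$. This is a worst-case statement. The function depends on $b$ and $\lambda$, the starting data are part of the construction, and we do not claim that the run is stable under perturbations.

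Several tools come from earlier work. Runs that repeat up to a linear map were used in [5, 15], and Dai [5] introduced the idea of an example acceptable to all the usual line searches. We write BFGS in a product form in the spirit of [2], and we interpolate in the spirit of [24]. Exact searches in the plane were studied in [13, 19].

Section 2 states the algorithms. Section 3 proves the upper bounds, and Section 4 constructs the slow run.

## 2. Algorithm

All values and gradients are exact, which is a special case of the approximate evaluations allowed in [27]. We write

$$g_k=g(x_k),\quad s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad r_k=F(x_k)-F(x^*).$$

The BFGS update is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{4}$$

**Algorithm 1.** (BFGS with Exact Line Search)

Step 1. Choose $x_0$ and a symmetric positive definite $B_0$. Set $k=0$.

Step 2. If $g_k=0$, stop.

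Step 3. Set $x_{k+1}=x_k-\alpha_kB_k^{-1}g_k$, where $\alpha_k$ minimizes $F$ along this line.

Step 4. Apply (4), increase $k$ by one and return to Step 2.

We consider only infinite runs. Define

$$\tau_k=g_k^TB_k^{-1}g_k,\qquad \sigma_k=-g_k^Ts_k=\alpha_k\tau_k,\qquad \gamma_k=\frac{2(r_k-r_{k+1})}{\sigma_k}.$$

By convexity, $0<\gamma_k\le2$. When $\alpha_k=1$, the *reduction ratio* $\gamma_k$ is the actual reduction divided by the reduction predicted by the model

$$\phi_k(s)=g_k^Ts+\tfrac12s^TB_ks.$$

Since $g_{k+1}^Ts_k=0$, we have $s_k^Ty_k=\sigma_k$, and (4) gives

$$B_{k+1}=B_k-\frac{g_kg_k^T}{\tau_k}+\frac{y_ky_k^T}{\sigma_k},\qquad \det B_{k+1}=\frac{\det B_k}{\alpha_k}. \tag{5}$$

We call a run *perfect* if $\alpha_k=\gamma_k=1$ for all $k$. The model then predicts exactly both the new function value and the new slope along the step.

The method of [27], with BFGS matrices and exact subproblem solutions, is the following.

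**Algorithm 2.** (Nonmonotone Trust Region Algorithm)

Step 1. Choose $x_0$, $B_0$ as above and $c,\eta,\vartheta\in(0,1)$. Set $C_0=F(x_0)$ and $k=0$.

Step 2. If $g_k=0$, stop. Otherwise set $i=0$.

Step 3. Let $s$ minimize $\phi_k$ subject to $\|s\|\le c^i\|g_k\|\,\|B_k^{-1}\|$.

Step 4. If $C_k-F(x_k+s)<-\eta\,\phi_k(s)$, increase $i$ by one and return to Step 3.

Step 5. Set $x_{k+1}=x_k+s$ and $C_{k+1}=\vartheta C_k+(1-\vartheta)F(x_{k+1})$. Apply (4), increase $k$ by one and return to Step 2.

**Proposition 2.** *The iterates of a perfect run are also generated, from the same $x_0$ and $B_0$, by:*

1. *Algorithm 2, for all values of its parameters;*
2. *BFGS with any line search that tries the unit step first and tests a monotone or nonmonotone Armijo condition with constant at most $1/2$, with or without a weak or strong Wolfe curvature condition;*
3. *these methods with the modified secant vector of [25], or with the self-scaling factor of [17];*
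4. *every member of the convex Broyden class, including DFP, with exact line searches.*

*Proof.* The function values decrease, so every nonmonotone reference value is at least $F(x_k)$. The step $-B_k^{-1}g_k$ lies in the first trust region. It satisfies $F(x_k)-F(x_{k+1})=-\phi_k(s_k)=\sigma_k/2$ and $g_{k+1}^Ts_k=0$. This proves 1 and 2.

The modification in [25] adds to $y_k$ a vector proportional to $2(r_k-r_{k+1})+(g_k+g_{k+1})^Ts_k$, which is zero. The scaling factor $s_k^Ty_k/s_k^TB_ks_k$ equals one. This proves 3.

Statement 4 is Dixon's theorem [7] that these methods generate identical points under exact line searches. □

## 3. Global and Superlinear Convergence

We begin with the classical trace and determinant estimate [3, 10, 18], in the form that we need.

**Lemma 3.** *Suppose that a run of Algorithm 1 has $\gamma_k\ge\eta>0$ for all $k$. Then $\prod_{k<N}\alpha_k\ge cN^{-n}$ for some $c>0$ and all $N\ge1$, and*

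$$\limsup_{k\to\infty}r_k^{1/k}\le1-\eta/\kappa .$$

*Proof.* By (5) and Proposition 1,

$$0<\operatorname{tr}B_N\le\operatorname{tr}B_0+NL-\sum_{k<N}\frac{\|g_k\|^2}{\tau_k}.$$

Hence $\det B_N=O(N^n)$, and (5) gives the first claim. The same inequality shows that the geometric mean of $\|g_k\|^2/\tau_k$ over $k<N$ is at most $L+o(1)$.

Put $q_k=r_{k+1}/r_k$. Then

$$1-q_k=\frac{\gamma_k\sigma_k}{2r_k}\ge\eta\mu\,\frac{\alpha_k\tau_k}{\|g_k\|^2}.$$

So the geometric mean of $1-q_k$ is at least $\eta/\kappa-o(1)$. By the arithmetic–geometric mean inequality, the geometric means of $q_k$ and of $1-q_k$ have sum at most one. □

The next assumption holds whenever $g$ is semismooth.

**Assumption 1.** The mapping $g$ is directionally differentiable at $x^*$.

**Lemma 4.** *Under Assumption 1, as $x\to x^*$,*

$$g(x)^T(x-x^*)=(2+o(1))\,(F(x)-F(x^*)).$$

*Proof.* For a Lipschitz mapping, directional differentiability implies $g(x^*+d)=g'(x^*;d)+o(\|d\|)$ [23]. The derivative is positively homogeneous in $d$. Integration along the segment gives

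$$F(x^*+d)-F(x^*)=\tfrac12\,g'(x^*;d)^Td+o(\|d\|^2).$$

The left side is at least $\mu\|d\|^2/2$, and the claim follows. □

**Theorem 5.** *Let $n=2$ and let Assumption 1 hold. Suppose that a run of Algorithm 1 has $K=\limsup_k|1-1/\gamma_k|<\infty$. Then*

$$\limsup_{k\to\infty}r_k^{1/k}\le\frac K{1+K}. \tag{6}$$

*In particular, the left side is at most $\max\{1-\eta,1/3\}$ if $\gamma_k\ge\eta$ for all $k$, and it is zero if $\gamma_k\to1$.*

*Proof.* The ratios $\gamma_k$ have a positive lower bound, so Lemma 3 applies and $x_k\to x^*$. Put

$$u_k=g_k^T(x_k-x^*),\qquad \theta_k=y_k^T(x_{k+1}-x^*)=u_{k+1}-u_k+\sigma_k.$$

By Lemma 4, $\theta_k=-2(r_k-r_{k+1})(1-1/\gamma_k)+o(r_k)$. With $q_k=r_{k+1}/r_k$, this gives

$$|\theta_k|/u_k\le K(1-q_k)+o(1). \tag{7}$$

The secant equation gives $y_k^Ts_{k+1}=-\alpha_{k+1}s_k^Tg_{k+1}=0$. Also $g_{k+2}^Ts_{k+1}=0$. Since $n=2$, we have $g_{k+2}=\beta_ky_k$ for a scalar $\beta_k$. Therefore

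$$u_{k+2}=g_{k+2}^T(x_{k+1}-x^*)=\beta_k\theta_k.$$

The inverse form of (4) is

$$B_{k+1}^{-1}=\Big(I-\frac{s_ky_k^T}{\sigma_k}\Big)B_k^{-1}\Big(I-\frac{y_ks_k^T}{\sigma_k}\Big)+\frac{s_ks_k^T}{\sigma_k}.$$

Applying it at index $k+1$, we obtain $\tau_{k+2}=g_{k+2}^TB_{k+1}^{-1}g_{k+2}=\beta_k^2\sigma_k$. Eliminating $\beta_k$ gives

$$\theta_k^2=\alpha_{k+2}\,u_{k+2}^2\,\frac{\sigma_k}{\sigma_{k+2}}.$$

Multiply these identities for $k<N$. Since $u_k\ge r_k$ and $\sigma_k=O(r_k)$, Lemma 3 yields, for some $c>0$,

$$\prod_{k<N}\frac{\theta_k^2}{u_k^2}=\frac{\sigma_0\sigma_1}{u_0^2u_1^2}\cdot\frac{u_N^2u_{N+1}^2}{\sigma_N\sigma_{N+1}}\prod_{k=2}^{N+1}\alpha_k\ \ge\ cN^{-2}r_{N+1}^2. \tag{8}$$

Let $z_N=(r_{N+1}/r_0)^{1/N}$. This number is at most the arithmetic mean of $q_0,\dots,q_{N-1}$. Take the $2N$-th root of (8), and use (7) and the arithmetic–geometric mean inequality. We get

$$z_N\le K(1-z_N)+o(1),$$

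which proves (6). Finally, $\eta\le\gamma_k\le2$ implies $K\le\max\{1/\eta-1,1/2\}$. □

Our examples use functions of the form

$$f(x)=\frac b2\|x\|^2+\frac12\Big(\max\{0,\ d_1^Tx,\dots,d_M^Tx\}\Big)^2. \tag{9}$$

Such an $f$ is quadratic on each of finitely many polyhedral cones, so $g$ is piecewise linear and semismooth. Both $f$ and $F$ are positively homogeneous of degree two. Hence $x^*=0$ and $F(x)=\frac12g(x)^Tx$.

**Lemma 6.** *For $c_0,c_0'>0$ there is $c_1>0$ with the following property. Let $0<\delta\le1$. Let $\hat x_i,\hat g_i$, $1\le i\le M$, be vectors of norm at most $c_0'$ such that $\hat g_i^T\hat x_i=1$ and*

$$E_{ij}:=1-\hat g_i^T\hat x_j\ \ge\ c_0\big(\|\hat x_i-\hat x_j\|^2+\delta\big)\qquad(i\ne j). \tag{10}$$

*If $b\lambda\le c_1^2\delta$, there is a function (9) whose regularization satisfies $g(\hat x_i)=(b/c_1)\hat g_i$ for every $i$.*

*Proof.* Replacing $(f,\lambda)$ by $(tf,\lambda/t)$ multiplies $F$ by $t$. We may therefore assume that $b=c_1$ and $\lambda\le c_1\delta$. Define

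$$p_i=\hat x_i-\lambda\hat g_i,\qquad v_i=\hat g_i-bp_i,\qquad J_i=v_i^Tp_i=1-\lambda\|\hat g_i\|^2-b\|p_i\|^2.$$

For small $c_1$, every $J_i$ is at least $1/2$. Expansion gives

$$\sqrt{J_iJ_j}-v_i^Tp_j=E_{ij}-\frac\lambda2\|\hat g_i-\hat g_j\|^2-\frac b2\|p_i-p_j\|^2-\frac12\big(\sqrt{J_i}-\sqrt{J_j}\big)^2.$$

We have $\|p_i-p_j\|\le\|\hat x_i-\hat x_j\|+2c_0'\lambda$ and $|J_i-J_j|=O(\lambda+b\|p_i-p_j\|)$. So the three subtracted terms total $O(\lambda+b\|\hat x_i-\hat x_j\|^2)$, with a constant depending only on $c_0'$. By (10), the right side is nonnegative when $c_1$ is small.

Take $d_i=v_i/\sqrt{J_i}$. Then $d_i^Tp_j\le\sqrt{J_j}=d_j^Tp_j$, so the $j$-th piece of (9) is active at $p_j$. Hence $\hat g_j=bp_j+v_j\in\partial f(p_j)$. Proposition 1 gives $p(\hat x_j)=p_j$ and $g(\hat x_j)=\hat g_j$. □

The factor $b/c_1$ is harmless, since multiplying $F$ and all $B_k$ by one positive number does not change the iterates.

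**Remark 1.** Equality can hold in (6) with $K>0$. Identify $\mathbb R^2$ with $\mathbb C$ and set

$$\rho=2\cos\frac{2\pi}5,\qquad x_k=\rho^ke^{2\pi\mathrm ik/5},\qquad g_k=e^{-\pi\mathrm i/10}x_k,\qquad \tau_k=\rho^{2k}\cos\frac\pi{10}.$$

Then $s_k=e^{4\pi\mathrm i/5}x_k$, and so

$$g_{k+1}^Ts_k=0,\qquad -g_k^Ts_k=g_k^Tx_k=\tau_k,\qquad y_k=g_{k+2}/\rho^2.$$

The matrices $B_k=g_kg_k^T/\tau_k+g_{k+1}g_{k+1}^T/\tau_{k+1}$ therefore satisfy $B_ks_k=-g_k$ and (4).

The pairs $(x_k,g_k)/\sqrt{\tau_k}$ have period five. They satisfy (10) for some $c_0>0$, because $\cos(2\pi j/5+\pi/10)<\cos(\pi/10)$ for $1\le j\le4$. For small $b\lambda$, Lemma 6 gives a run with $\gamma_k=1-\rho^2$ and $r_{k+1}/r_k=\rho^2=K/(1+K)$.

## 4. Slow Convergence in Three Variables

By Theorem 5, a perfect run in the plane converges R-superlinearly under Assumption 1. We now construct a slow perfect run in $\mathbb R^3$. Every four steps, its iterates turn through an angle $2\pi/m$ about an axis and shrink by a factor $1-\Theta(m^{-2})$.

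We first produce sequences that satisfy the BFGS equations. We then tune two parameters to make the repetition a rotation, and finally verify (10).

Let

$$a_*=\frac{\sqrt{13}-3}2=0.3027756\ldots,\qquad\text{so that}\quad \frac1{a_*}-a_*=3.$$

The parameters are a number $a$ in a small compact interval $\mathcal I$ centered at $a_*$, and a large number $U$. Asymptotic estimates refer to $U\to\infty$. They are uniform for $a\in\mathcal I$ and for indices in any fixed bounded range.

Set

$$(t_0,t_1,t_2,t_3)=(4a,1,4,1),\qquad \rho=\Big(1-\frac{18+16a^2}U\Big)^{1/2},\qquad t_{k+4}=\rho t_k\quad(k\in\mathbb Z),$$

and

$$\tau_k=t_k^2,\qquad u_k=\sum_{j\ge k}\tau_j,\qquad N_k=\Big(\sum_{j>k}\frac{u_j^2}{\tau_j}\Big)^{1/2}.$$

Then $u_0=U$, $u_{k+4}=\rho^2u_k$ and $N_{k+4}=\rho N_k$. Moreover, $N_k$ has exact order $U^{3/2}$. Define angles $\varphi_k\in(0,\pi/2)$ by

$$\cos\varphi_k=\frac{N_{k+1}}{N_k},\qquad \sin\varphi_k=\frac{u_{k+1}}{t_{k+1}N_k}.$$

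They have period four and are $O(U^{-1/2})$. Let the signs $\varepsilon_k$ have period four, with $(\varepsilon_0,\dots,\varepsilon_3)=(-1,1,1,-1)$.

Starting from the standard basis $Y_0,P_0,\nu_0$ of $\mathbb R^3$, define

$$\begin{aligned}
P_{k+1}&=\varepsilon_k\cos\varphi_k\,Y_k+\sin\varphi_k\,\nu_k,\\
\nu_{k+1}&=-\varepsilon_k\sin\varphi_k\,Y_k+\cos\varphi_k\,\nu_k,\\
Y_{k+1}&=(t_{k+1}/t_k)P_{k+1}-P_k.
\end{aligned} \tag{11}$$

Let $Z_k$ be the matrix with rows $Y_k^T,P_k^T,\nu_k^T$. Then $Z_{k+1}=M_kZ_k$, where $M_k$ has period four and determinant $\varepsilon_k$. This also defines $Z_k$ for negative $k$. With $T=Z_4$, we have $\det T=1$ and $Z_{k+4}=Z_kT$. Finally, put

$$B_k=Z_k^TZ_k,\qquad g_k=t_kP_k,\qquad x_k=Z_k^{-1}\big(0,\ u_k/t_k,\ N_k\big)^T. \tag{12}$$

As before, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

**Lemma 7.** *The sequences (12) satisfy (4) and*

$$B_ks_k=-g_k,\qquad g_{k+1}^Ts_k=0,\qquad g_k^Ts_k=-\tau_k,\qquad g_k^Tx_k=u_k. \tag{13}$$

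*Furthermore,*

$$x_{k+4}=\rho T^{-1}x_k,\qquad g_{k+4}=\rho T^Tg_k,\qquad B_{k+4}=T^TB_kT, \tag{14}$$

$$B_{k+1}x_{k+1}=B_kx_k-\frac{u_k}{\tau_k}g_k. \tag{15}$$

*Proof.* Let $s=-B_k^{-1}g_k$. Then $Z_ks=(0,-t_k,0)^T$, and hence $Z_k(x_k+s)=(0,u_{k+1}/t_k,N_k)^T$. By (11) and the definition of $\varphi_k$,

$$Z_{k+1}(x_k+s)=\big(0,\ u_{k+1}/t_{k+1},\ N_{k+1}\big)^T.$$

Thus $s=s_k$. The vector $P_{k+1}$ is a combination of $Y_k$ and $\nu_k$, which are orthogonal to $s_k$. This gives (13).

We have $y_k=t_kY_{k+1}$. The first two lines of (11) form an orthogonal transformation, so

$$B_{k+1}=Y_{k+1}Y_{k+1}^T+Y_kY_k^T+\nu_k\nu_k^T=\frac{y_ky_k^T}{\tau_k}+B_k-\frac{g_kg_k^T}{\tau_k}.$$

By (13), this is (4). Apply this identity to $x_{k+1}=x_k+s_k$. Since $y_k^Tx_{k+1}=0$ and $(B_k-g_kg_k^T/\tau_k)s_k=0$, we obtain (15). The relations (14) follow from $Z_{k+4}=Z_kT$. □

Next we describe the limit $U\to\infty$. Let $\tau_k^\circ$ be the periodic extension of $(16a^2,1,16,1)$.

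**Lemma 8.** *There are smooth functions $\Gamma_{ij}(a)=\Gamma_{i+4,j+4}(a)$ such that*

$$g_i^Ts_j=\Gamma_{ij}(a)+O(U^{-1/2}),\qquad \operatorname{tr}T=\frac1a-a+O(U^{-1/2}). \tag{16}$$

*For $a=a_*$, define $D_{ij}$ by*

$$D_{ii}=0,\qquad D_{i,j+1}-D_{ij}=-\tfrac12\tau_j^\circ-\Gamma_{ij}.$$

*Then $D_{i+4,j+4}=D_{ij}$, and $D_{ij}>0$ whenever $i\ne j$. For $0\le i,j\le3$ and $l\in\mathbb Z$,*

$$D_{i,j+4l}=D_{ij}+\ell_{ij}\,l+K_i\,l^2, \tag{17}$$

*with constants $\ell_{ij}$ and $K_i>0$, where $K_2>7K_0$.*

*Proof.* Each $M_k$ is within $O(U^{-1/2})$ of the matrix obtained by putting $\varphi_k=0$ and $\rho=1$. Since $g_i^Ts_j=-t_it_j(Z_iZ_j^{-1})_{22}$, the first estimate in (16) follows.

In the limit, $\nu_k$ is constant and $P_{k+1}=\varepsilon_kY_k$. So the limiting gradients lie in a plane and obey

$$v_{k+2}=\beta_k(v_{k+1}-v_k),\qquad (\beta_0,\dots,\beta_3)=(1/a,\ 1,\ -a,\ -1), \tag{18}$$

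with periodic $\beta_k$. This recurrence gives

$$v_4=av_1,\qquad v_5=-v_0/a+(1/a-1-a)v_1.$$

Its period map has trace $1/a-1-a$. The direction $\nu_k$ contributes $1$, which proves the second estimate.

For fixed $j$, the sequence $i\mapsto\Gamma_{ij}$ is the unique solution of (18) with $\Gamma_{jj}=-\tau_j^\circ$ and $\Gamma_{j+1,j}=0$.

Now take $a=a_*$ and consider the following plane vectors.

| $k$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $g_k^\circ$ | $(0,\ a)$ | $(1,\ 1)$ | $(3+a,\ 2+a)$ | $(2+a,\ 1+a)$ |
| $s_k^\circ$ | $16a\,(1,-1)$ | $(2+a,\ -3-a)$ | $16\,(1+a,\ -2-a)$ | $(-1,\ 1)$ |

To increase the index by four, apply $(v',v'')\mapsto(v'+v'',v'')$ to $g_k^\circ$ and $(v',v'')\mapsto(v',v''-v')$ to $s_k^\circ$. These two maps preserve the pairing between the vectors.

Using $1/a=3+a$, one checks that $g_k^\circ$ satisfies (18), that $(g_k^\circ)^Ts_k^\circ=-\tau_k^\circ$, and that $(g_{k+1}^\circ)^Ts_k^\circ=0$. By uniqueness, $\Gamma_{ij}=(g_i^\circ)^Ts_j^\circ$.

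Write $g_i^\circ=(g_i',g_i'')$. Define $x_j^\circ=(x_j',x_j'')$ by $x_0^\circ=0$ and $x_{j+1}^\circ=x_j^\circ+s_j^\circ$. With $A=17+33a$ we have $x_4^\circ=(A,-A-17)$. Induction in both directions gives

$$x_{j+4l}^\circ=\Big(x_j'+lA,\ \ x_j''-l(x_j'+17)-\tfrac12Al(l+1)\Big).$$

The sum of $\tau_k^\circ/2$ over a period is $9+8a^2$. Hence (17) holds with

$$K_i=\tfrac12Ag_i'',\qquad \ell_{ij}=g_i''\big(x_j'+17+\tfrac12A\big)-Ag_i'-9-8a^2.$$

The next table lists $K_i$ and the pairs $(D_{ij},\ell_{ij})$, rounded to two decimals.

| $i$ | $K_i$ | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|---|
| 0 | 4.09 | (0, −0.50) | (0.73, 0.97) | (1.23, 1.66) | (4.39, 7.98) |
| 1 | 13.50 | (0.73, −6.23) | (0, −1.38) | (0.50, 0.92) | (8.50, 21.76) |
| 2 | 31.08 | (6.08, −28.66) | (0.50, −17.50) | (0, −12.20) | (8.00, 35.80) |
| 3 | 17.58 | (15.08, −32.16) | (9.50, −25.85) | (8.00, −22.85) | (0, 4.31) |

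The off-diagonal $D_{ij}$ are positive. Every entry satisfies $|\ell_{ij}|<K_i+D_{ij}$ and $|\ell_{ij}|<2K_i$, with a margin greater than $0.1$. Thus $D_{ij}-|\ell_{ij}|t+K_it^2$ is positive at $t=1$ and increasing for $t\ge1$. So (17) is positive for every integer $l\neq0$. □

The following lemma makes $T$ similar to a rotation of finite order.

**Lemma 9.** *For every sufficiently large integer $m$, put $\omega=2\pi/m$. There are parameters $a=a_*+O(1/m)$ and $U=\Theta(m^2)$ for which $T$ has the eigenvalues $1,e^{\mathrm i\omega},e^{-\mathrm i\omega}$.*

*Proof.* Put $\chi=3-\operatorname{tr}T$, $\psi=\det(I-T)$ and $\chi_m=2-2\cos\omega$. Since $\det T=1$, the characteristic polynomial of $T$ is

$$(z-1)^3+\chi z(z-1)+\psi z.$$

We must arrange that $\chi=\chi_m$ and $\psi=0$.

Let $W_l=x_0^TT^lx_0$ and $H_l=W_{l+1}-W_l$. The Cayley–Hamilton theorem gives

$$H_2-2H_1+H_0+\chi H_1+\psi W_1=0. \tag{19}$$

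To estimate these terms, define

$$\Sigma(a)=\sum_{i=0}^3\frac1{\tau_i},\qquad \Omega=\sum_{i=0}^3\frac{u_i^2}{\tau_i}=\Sigma(a)U^2+O(U),\qquad Q_k=g_k^T(x_k-x_0).$$

By (16), $Q_k$ tends to $Q_k^\circ=\sum_{j=0}^{k-1}\Gamma_{kj}$. By (12), $W_0=\|x_0\|^2=\Omega/(1-\rho^2)$.

Since $B_0=I$, the relations (14) give $x_0^TB_{4l}x_{4l}=\rho^lW_l$. Sum (15) over one period and take the inner product with $x_0$. For $l=0,1,2$ we obtain

$$S_l:=W_l-\rho W_{l+1}=\rho^{-l}\sum_{i=0}^3\frac{u_i}{\tau_i}\,(u_{i+4l}-Q_{i+4l})=\rho^l\Omega-U\sum_{i=0}^3\frac{Q_{i+4l}}{\tau_i}+O(1). \tag{20}$$

Here $W_0$ has exact order $U^3$, while $S_l=O(U^2)$ and $1-\rho=O(1/U)$. Therefore $W_l=W_0(1+O(1/U))>0$ for $0\le l\le3$. Since $(1-\rho)W_0=\Omega/(1+\rho)$,

$$H_l=(1-\rho)W_{l+1}-S_l=-\tfrac12\Sigma(a)U^2+O(U)\qquad(l=0,1,2). \tag{21}$$

Take the second difference of the first equality in (21). Using (20) and $(1-\rho)^2\Omega=O(1)$, we find

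$$H_2-2H_1+H_0=(1-\rho)(H_2-H_1)-(S_2-2S_1+S_0)=U\Lambda(a)+o(U), \tag{22}$$

where

$$\Lambda(a)=\sum_{i=0}^3\frac{Q_{i+8}^\circ-2Q_{i+4}^\circ+Q_i^\circ}{\tau_i}.$$

At $a=a_*$ we have $Q_k^\circ=D_{k0}-\frac12\sum_{j=0}^{k-1}\tau_j^\circ$ and $D_{i+4l,0}=D_{i,-4l}$. By (17), $\Lambda(a_*)=2\sum_iK_i/\tau_i>0$.

Shrink $\mathcal I$ so that $\Lambda>0$ on it. Choose $0<c_-<c_+$ such that

$$c_-<2\Lambda(a)/\Sigma(a)<c_+\qquad(a\in\mathcal I).$$

For $(a,c)\in\mathcal I\times[c_-,c_+]$, set $U=c/\chi_m$ and consider the continuous functions

$$h_1=\chi-\chi_m,\qquad h_2=\frac{H_2-2H_1+H_0+\chi_mH_1}U.$$

By (16), (21) and (22), as $m\to\infty$ they converge uniformly to

$$3-\frac1a+a\qquad\text{and}\qquad\Lambda(a)-\frac c2\,\Sigma(a).$$

For large $m$, therefore, $h_1$ has opposite signs on the two sides of the rectangle where $a$ is constant. Likewise, $h_2$ has opposite signs on the other two sides. Under these conditions, the Poincaré–Miranda theorem [12] gives a common zero.

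At this zero, $\chi=\chi_m$, and (19) gives $\psi W_1=0$. Hence $\psi=0$. Also $U=\Theta(m^2)$. Finally, (16) shows that $3-1/a+a=O(1/m)$, so $a=a_*+O(1/m)$. □

Fix the parameters given by Lemma 9. Equations (4) and (13), and all products $g_i^Tx_j$, are invariant under the linear changes of variables

$$x\mapsto Sx,\qquad g\mapsto S^{-T}g,\qquad B\mapsto S^{-T}BS^{-1}.$$

We may thus identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ so that $T^{-1}$ becomes the rotation $R(X,z)=(e^{\mathrm i\omega}X,z)$. We remain free to multiply $X$ by a nonzero complex number and $z$ by a nonzero real number. Put

$$\hat x_k=\frac{x_k}{\sqrt{u_k}}=(X_k,z_k),\qquad \hat g_k=\frac{g_k}{\sqrt{u_k}}=(G_k,\zeta_k).$$

By (13) and (14),

$$\hat g_k^T\hat x_k=1,\qquad \hat x_{k+4}=R\hat x_k,\qquad \hat g_{k+4}=R\hat g_k.$$

Both sequences have period $4m$.

**Lemma 10.** *For large $m$, the coordinates can be scaled so that these $4m$ pairs satisfy the hypotheses of Lemma 6, with $\delta=m^{-2}$ and absolute constants $c_0,c_0'$.*

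*Proof.* For bounded indices, $u_i=U+O(1)$, so $\sqrt{u_iu_j}=(u_i+u_j)/2+O(1/U)$. Hence

$$\sqrt{u_iu_j}\,E_{ij}=\frac{u_j-u_i}2-g_i^T(x_j-x_i)+O(1/U).$$

By Lemmas 8 and 9, it follows that

$$UE_{ij}=D_{ij}+O(1/m)\qquad\text{for bounded }i,j. \tag{23}$$

Let $0\le i,j\le3$. For every integer $l$, the rotation symmetry gives

$$E_{i,j+4l}=E_{ij}+\operatorname{Re}(\overline{G_i}X_j)\,(1-\cos l\omega)+\operatorname{Im}(\overline{G_i}X_j)\,\sin l\omega. \tag{24}$$

Compare (24) at $l=\pm1$ with (17) and (23). This gives

$$\tfrac12U\chi_m\operatorname{Re}(\overline{G_i}X_j)=K_i+O(1/m),\qquad U\sin\omega\,\operatorname{Im}(\overline{G_i}X_j)=\ell_{ij}+O(1/m). \tag{25}$$

For $|l|\le m/2$ we have $2(1-\cos l\omega)/\chi_m\ge4l^2/\pi^2$ and $|\sin l\omega|\le|l|\sin\omega$. By (24) and (25), there are absolute constants $l_0$ and $c>0$ such that $UE_{i,j+4l}\ge cl^2$ whenever $l_0\le|l|\le m/2$. For $|l|<l_0$, use (23) and the positivity in Lemma 8. After decreasing $c$, we obtain

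$$E_{i,j+4l}\ge c\,\frac{1+l^2}{m^2}\qquad\big(|l|\le m/2,\ \ i\ne j+4l\big). \tag{26}$$

It remains to bound the vectors. Put $\xi_i=2K_i/(U\chi_m)$. These numbers lie between two positive absolute constants. By (23) and (25),

$$\overline{G_i}X_j=\xi_i+O(1/m),\qquad \zeta_iz_j=1-\xi_i+O(1/m)\qquad(0\le i,j\le3). \tag{27}$$

Since $\xi_2>7\xi_0$, at least one of $|1-\xi_0|$ and $|1-\xi_2|$ is at least $1/2$. So $X_0$ and $z_0$ are nonzero, and we can scale the coordinates to make $X_0=z_0=1$.

Now (27) with $j=0$ shows that $G_i$ and $\zeta_i$ are bounded. Taking quotients in (27) gives $X_j=1+O(1/m)$ and $z_j=1+O(1/m)$ for $0\le j\le3$. By the rotation symmetry, all $\hat x_k$ and $\hat g_k$ are bounded, and

$$\|\hat x_i-\hat x_{j+4l}\|^2=O\Big(\frac{1+l^2}{m^2}\Big)$$

uniformly in $l$. Together with (26), this proves (10). Indeed, symmetry and periodicity reduce every pair of distinct indices to one of those considered. □

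We can now prove the main result.

**Theorem 11.** *There are absolute constants $C,\kappa_0>0$ with the following property. Let $n\ge3$, and let $b,\lambda>0$ satisfy $\kappa=1+1/(b\lambda)\ge\kappa_0$. Then there are a function $f$ of the form (9) with $M\le C\sqrt\kappa$, a point $x_0\neq0$ and a symmetric positive definite matrix $B_0$ such that:*

1. *the gradient of the regularization $F$ is piecewise linear, and hence semismooth;*
2. *the run of Algorithm 1 is perfect, and the sequence $B_k$ is periodic;*
3. *for every $k\ge0$,*

$$F(x_{k+1})-F(x^*)\ \ge\ \Big(1-\frac C\kappa\Big)\big(F(x_k)-F(x^*)\big). \tag{28}$$

*The same iterates are generated by Algorithm 2 and by every other method in Proposition 2.*

*Proof.* First let $n=3$. Take the constant $c_1$ supplied by Lemmas 6 and 10. Let $m$ be the largest integer with $b\lambda\le c_1^2/m^2$. If $\kappa_0$ is large, then Lemmas 9 and 10 apply to this $m$, and $m^2=\Theta(\kappa)$.

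Lemma 6 gives a function (9) with $M=4m$. By homogeneity,

$$g(x_k)=\frac b{c_1}\,g_k,\qquad F(x_k)=\frac b{c_1}\cdot\frac{u_k}2.$$

Multiply the matrices $B_k$ by $b/c_1$ as well. By Lemma 7, the resulting sequences form a BFGS run with unit steps.

Each step is the unique line minimizer, because $g_{k+1}^Ts_k=0$ and $F$ is strictly convex. Also $\gamma_k=(u_k-u_{k+1})/\tau_k=1$, so the run is perfect. Since $T^m=I$, (14) gives $B_{k+4m}=B_k$.

Finally, $r_{k+1}/r_k=1-\tau_k/u_k$. The quotient $\tau_k/u_k$ has period four and is $O(1/U)=O(1/\kappa)$. This proves (28).

For $n>3$, extend $x_0$ and the vectors $d_i$ by zeros, and extend $B_0$ by an identity block. The added coordinates remain zero. The last assertion is Proposition 2. □

Combining Lemma 3 with Theorems 5 and 11 gives the following summary.

**Corollary 12.** *For $0<\eta\le1$, let $\mathcal R_n(\kappa,\eta)$ be the supremum of $\limsup_kr_k^{1/k}$ over all runs of Algorithm 1 in $\mathbb R^n$ for which $1+1/(b\lambda)=\kappa$, the gradient $g$ is semismooth, and $\gamma_k\ge\eta$ for all $k$. Then*

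$$\mathcal R_2(\kappa,\eta)\le\max\{1-\eta,\ 1/3\}\qquad\text{for every }\kappa>1,$$

*whereas*

$$1-\frac C\kappa\ \le\ \mathcal R_n(\kappa,\eta)\ \le\ 1-\frac\eta\kappa\qquad\text{for }n\ge3\text{ and }\kappa\ge\kappa_0.$$

**Remark 2.** The run in Theorem 11 satisfies every hypothesis of the superlinear convergence theorem of [27] except (3). The level sets and the matrices are bounded, $g$ is semismooth, and there are no evaluation or subproblem errors.

The failure of (3) can be seen directly. Homogeneity gives $Vx=g(x)$ for every $V\in\partial g(x)$. Therefore

$$\|(B_k-V_k)s_k\|=\|V_kx_{k+1}\|\ge\mu\|x_{k+1}\|,$$

and $\|x_{k+1}\|/\|s_k\|$ is positive and periodic. The identity $Vx=g(x)$ also shows that a single generalized Newton step solves this problem from any starting point. The slow convergence is thus caused by replacing generalized Jacobians with secant updates.
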